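\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\powPlus}{\mathrm{Pow}^{+}(U)}
\newcommand{\cp}{c^{+}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\ZFC}{\textsf{ZFC}}
\newcommand{\CH}{\textsf{CH}}
\newcommand{\rs}{\mathord{\upharpoonright}}

\title{\bf Extending expansion-consistent choice behavior:\\ The lifting problem and the continuum hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A lifting of a partial choice is an extension to all nonempty menus that satisfies prescribed axioms of consistency.
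We construct a computable partial choice, with countably many items and menus, that has a lifting satisfying Sen's expansion axiom $(\gamma)$, in its two-menu form, if and only if the continuum hypothesis holds.
The equivalence persists when $(\beta)$, $(\rho)$, or both are added to $(\gamma)$.
Moreover, every $\Sigma^2_1$ sentence is equivalent to the $(\gamma)$-liftability of a computable partial choice.
It follows that no set of second-order axioms, finite or infinite, characterizes $(\gamma)$-liftability of countable partial choices.
For the form of $(\gamma)$ with arbitrary unions, every $\Sigma^2_1$ sentence is realized by a Borel partial choice on a countable ground set.
For finite choices the problem is $\Sigma^p_2$-complete.
In contrast, liftability of countable partial choices cannot be changed by forcing when the contraction axiom $(\alpha)$ is included, or when $(\beta)$ or $(\rho)$ is taken alone.
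This settles the question of absoluteness for fifteen of the sixteen combinations of these four axioms; the pair $(\beta),(\rho)$ is left open.
\end{abstract}

\section{Introduction}

This paper is about the limits of testing rational behavior on incomplete data.
An agent is observed selecting items from certain \emph{menus}, which are nonempty subsets of a ground set $U$.
The observations form a \emph{partial choice} $B\mapsto c(B)\subseteq B$.
A theory of rationality, however, speaks about all menus.
The data are therefore compatible with the theory exactly when they extend to a \emph{total} choice that obeys it.
Recognizing such data is the \emph{lifting problem}.
It is more demanding than checking the theory on the observed menus, as de Clippel and Rozen~\cite{dCR21} have stressed for models of bounded rationality.

The theories we consider are combinations of four classical axioms:
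\begin{itemize}[itemsep=0pt]
\item the contraction axiom $(\alpha)$ of Chernoff~\cite{Che54};
\item the expansion axioms $(\beta)$ and $(\gamma)$ of Sen~\cite{Sen71};
\item the replacement axiom $(\rho)$ of~\cite{CGGW16}, also known as Aizerman's axiom.
\end{itemize}
Among them, $(\gamma)$ is perhaps the easiest to accept: an item selected from two menus is selected from their union.
It is satisfied by several voting rules that violate $(\alpha)$, and on finite menus it characterizes maximization of preferences that depend monotonically on the menu~\cite{Aiz85,Tys08,BD22}.

Cantone, Giarlotta and Watson~\cite{CGW17} characterized the partial choices that can be lifted under $(\alpha)$, under $(\beta)$, and under both.
Together with Maugeri~\cite{CGMW}, they went on to treat rationalizability, axiom $(\rho)$ on finite ground sets, and axiom $(\gamma)$.
Their condition for $(\gamma)$ stands apart from the others, because it asks for an auxiliary map defined on \emph{families} of menus.
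One would like to replace it by a condition on items and menus, of the kind that is customary in revealed preference theory.

We show that this is impossible, and that the usual axioms of set theory do not even determine which data are compatible with $(\gamma)$.
Call a partial choice \emph{countable} if it has countably many items and countably many menus; the menus may be infinite.
Our results are the following.
\begin{enumerate}[label=(\Roman*),itemsep=2pt]
\item There is a computable countable partial choice that has a $(\gamma)$-lifting if and only if the continuum hypothesis (\CH) holds. The same choice works if $(\beta)$, $(\rho)$, or both are added to $(\gamma)$ (Theorem~\ref{T:CH}).
\item Every $\Sigma^2_1$ sentence is equivalent to the $(\gamma)$-liftability of a computable partial choice (Theorem~\ref{T:univ}). Hence, on countable data, the lifting problem for any finite set of second-order axioms reduces to that for $(\gamma)$, and no set of second-order axioms characterizes $(\gamma)$-liftability (Corollaries~\ref{C:red} and~\ref{C:noax}).
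\item If $(\gamma)$ is required for arbitrary unions, every $\Sigma^2_1$ sentence is still realized by a Borel partial choice on a countable ground set (Theorem~\ref{T:borel}). For finite choices, $(\gamma)$-liftability is $\Sigma^p_2$-complete (Theorem~\ref{T:finite}).
\item For countable data, independence from set theory of the kind in (I) does not occur when $(\alpha)$ is among the axioms, nor for $(\beta)$ or $(\rho)$ alone: in these cases liftability is invariant under forcing (Theorem~\ref{T:class}).
\end{enumerate}
Along the way we characterize $(\gamma)$-liftability and $(\rho)$-liftability on arbitrary ground sets.
The first characterization quantifies over ultrafilters, and (II) shows that objects of this order cannot be avoided.

Some ingredients are borrowed.
Lemma~\ref{L:veto} is an ultrafilter version of the representation in~\cite{Aiz85,Tys08,BD22}.
The form of \CH\ that we use is Sierpi\'nski's~\cite{Sie34} (see also~\cite{Fre86}), and the pigeonhole argument for its failure is classical~\cite{EH66}.
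Finite approximations to functions on the reals serve as points, as in Hausdorff's construction of independent families~\cite{Hau36}.
A related form of \CH\ underlies the independence of learnability proved in~\cite{BHMSY19}.
In our case the instance is countable, and it is the axiom $(\gamma)$ that forces a lifting to encode an uncountable structure.

Section~\ref{S:prel} fixes the terminology, and Section~\ref{S:lift} contains the characterizations.
Section~\ref{S:CH} proves (I), independently of Section~\ref{S:lift}, and then derives (IV).
Section~\ref{S:dec} proves (II) and (III), and Section~\ref{S:concl} lists what remains open.

\section{Preliminaries on choice theory}\label{S:prel}

We work in \ZFC. The nonempty subsets of the ground set $U$ are called \emph{menus}, and $\powPlus$ is the family of all of them.

\begin{definition}
A \emph{(partial) choice} $c\colon\Omega\rightrightarrows U$ assigns a nonempty set $c(B)\subseteq B$ to each menu $B$ in a nonempty domain $\Omega\subseteq\powPlus$.
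It is \emph{total} if $\Omega=\powPlus$.
If $\F$ is a set of axioms, an \emph{$\F$-lifting} of $c$ is a total choice that extends $c$ and satisfies $\F$.
\end{definition}

We use the following axioms, in which $A,B$ range over menus and $\mathcal A$ over nonempty families of menus.

\smallskip
\begin{tabular}{ll}
\textbf{axiom $(\alpha)$}: & $A\subseteq B\ \Longrightarrow\ A\cap c(B)\subseteq c(A)$\\[2pt]
\textbf{axiom $(\beta)$}: & $A\subseteq B\ \wedge\ c(A)\cap c(B)\neq\emptyset\ \Longrightarrow\ c(A)\subseteq c(B)$\\[2pt]
\textbf{axiom $(\gamma)$}: & $c(A)\cap c(B)\subseteq c(A\cup B)$\\[2pt]
\textbf{axiom $(\rho)$}: & $c(B)\subseteq A\subseteq B\ \Longrightarrow\ c(A)\subseteq c(B)$\\[2pt]
\textbf{axiom $(\gamma_\infty)$}: & $\bigcap_{A\in\mathcal A}c(A)\subseteq c(\bigcup\mathcal A)$.
\end{tabular}
\smallskip

For total choices this form of $(\rho)$ is equivalent to the original one \cite[Section~3.4]{CGMW}.
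The weak axiom of revealed preference amounts to $(\alpha)$ with $(\beta)$~\cite{Sen71}, and path independence to $(\alpha)$ with $(\rho)$~\cite{AM81}.

Axiom $(\gamma)$ is the one stated in~\cite{CGMW}.
The proof of the lifting theorem in Section~3.5 of that paper applies it to arbitrary unions, so on infinite ground sets that theorem should be read as a statement about $(\gamma_\infty)$.
The distinction matters, and we treat both forms.

\begin{example}
Let $U=\omega$, $c(\omega)=\omega\setminus\{0\}$, and $c(\{0,n\})=\{0,n\}$ for $n\geq1$.
Then $c$ has no $(\gamma_\infty)$-lifting.
It has a $(\gamma)$-lifting, which rejects $0$ from the infinite menus and rejects nothing else.
\end{example}

Let $\R=2^\omega$, whose elements we call \emph{reals}.
We write $2^l$ for the set of binary strings of length $l$, and $x\rs l$ for the first $l$ digits of $x$. Tuples are restricted coordinatewise.

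\begin{definition}
A choice $c\colon\Omega\rightrightarrows U$ is \emph{countable} if $U$ and $\Omega$ are countable.
After enumerating $U$ and $\Omega=\{A_i:i\in\omega\}$, it is coded by the real that records the relations $x\in A_i$ and $x\in c(A_i)$.
It is \emph{computable} if it has a computable code.
A choice on a countable ground set is \emph{Borel} if $\Omega$ is a Borel subset of $2^U$ and $c$ is a Borel map.
\end{definition}

We recall some logic; see~\cite{Jech}.
A property of reals is \emph{absolute} if its truth value at a given real cannot be changed by forcing.
By Shoenfield's theorem, all $\Sigma^1_2$ and $\Pi^1_2$ properties are absolute.
On the other hand, both \CH\ and its negation can be forced.
A \emph{$\Sigma^2_1$ formula} has the form $(\exists H\subseteq\R)\,\varphi(H,a)$, where $a$ is a real variable, $H$ is a predicate of reals, and $\varphi$ quantifies only over natural numbers and reals.
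For instance, \CH\ is $\Sigma^2_1$: it says that some linear order on $\R$ has all its proper initial segments countable.

\section{Liftings}\label{S:lift}

In this section we describe the liftings of $(\gamma)$, of $(\rho)$, and of the combinations containing $(\alpha)$.

\subsection{Lifting of axiom $(\gamma)$}

\begin{definition}
A \emph{veto} is a triple $(x,T,u)$, where $x\in T\subseteq U$ and $u$ is an ultrafilter on $U$ with $T\in u$.
It \emph{eliminates} $x$ from a menu $B$ if $x\in B\subseteq T$ and $B\in u$.
For a family $\V$ of vetoes, $e_\V(B)$ is the set of items of $B$ that no veto in $\V$ eliminates from $B$.
A veto is \emph{principal} if $u$ is principal.
\end{definition}

If $u$ is principal at $y$, the veto says that $x$ is never selected in the presence of $y$, as long as the menu stays inside $T$.

\begin{lemma}\label{L:veto}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
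\item The map $e_\V$, which may take empty values, satisfies $(\gamma)$. It satisfies $(\gamma_\infty)$ if all vetoes in $\V$ are principal.
\item Let $\cp$ be a total choice satisfying $(\gamma)$, and let $x\in T\setminus\cp(T)$. Then some veto $(x,T,u)$ eliminates $x$ from no menu $B$ with $x\in\cp(B)$. If $\cp$ satisfies $(\gamma_\infty)$, the veto can be taken principal.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $x\in A\cap B$ and that $(x,T,u)$ eliminates $x$ from $A\cup B$.
One of $A,B$ belongs to $u$, and $x$ is eliminated from that menu.
For principal $u$ the argument applies to arbitrary unions.

(b) The family $\mathcal B=\{B\subseteq T: B\ne\emptyset,\ x\in\cp(B)\}$ contains $\{x\}$, is closed under finite unions, and does not contain $T$.
Hence some ultrafilter $u$ contains all the sets $T\setminus B$ with $B\in\mathcal B$.
Under $(\gamma_\infty)$ we have $\bigcup\mathcal B\in\mathcal B$, so $u$ can be taken principal at a point of $T\setminus\bigcup\mathcal B$.
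\end{proof}

\begin{theorem}\label{T:gamma}
A choice $c\colon\Omega\rightrightarrows U$ has a $(\gamma)$-lifting if and only if there is a family $\V$, consisting of one veto $(x,A,u_{x,A})$ for each $A\in\Omega$ and $x\in A\setminus c(A)$, such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $c(A)\subseteq e_\V(A)$ for all $A\in\Omega$;
\item $e_\V(B)\neq\emptyset$ for all $B\in\powPlus$.
\end{enumerate}
It has a $(\gamma_\infty)$-lifting if and only if there is such a family of principal vetoes.
\end{theorem}

\begin{proof}
\emph{(Necessity)} Given a lifting $\cp$, take the vetoes of Lemma~\ref{L:veto}(b). Then $\cp(B)\subseteq e_\V(B)$ for every menu $B$.

\emph{(Sufficiency)} The veto $(x,A,u_{x,A})$ eliminates $x$ from $A$. So $e_\V$ extends $c$ by (a), and it is a lifting by (b) and Lemma~\ref{L:veto}(a).
\end{proof}

For the reductions of Section~\ref{S:dec} we need to prescribe vetoes by means of data.

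\begin{definition}
A \emph{scheme} on a set $V$ is a nonempty family of \emph{rules} $(x_j,T_j,Y_j)$, $j\in J$, with $x_j\in T_j\subseteq V$ and $\emptyset\ne Y_j\subseteq T_j\setminus\{x_j\}$.
An \emph{implementation} of it is a family $\V$ of vetoes $(x_j,T_j,u_j)$ with $Y_j\in u_j$.
A menu $B\subseteq V$ is \emph{blocked} if $e_\V(B)=\emptyset$, and $\V$ is \emph{viable} if no menu is blocked.
\end{definition}

\begin{lemma}\label{L:scheme}
Given a scheme on $V$, let $Z_j$, for $j\in J$, be pairwise incomparable nonempty subsets of a set $Z$ disjoint from $V$. Define a choice $c$ on $V\cup Z$ by
\[
c(T_j\cup Z_j)=(T_j\cup Z_j)\setminus\{x_j\},\qquad c\big((T_j\setminus Y_j)\cup Z_j\big)=(T_j\setminus Y_j)\cup Z_j .
\]
Then $c$ has a $(\gamma)$-lifting if and only if the scheme has a viable implementation.
If all the $Y_j$ are finite, this is also equivalent to the existence of a $(\gamma_\infty)$-lifting.
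\end{lemma}

\begin{proof}
Let $\cp$ be a $(\gamma)$-lifting, and apply Lemma~\ref{L:veto}(b) to $x_j$ and $T_j\cup Z_j$.
The resulting ultrafilter $u_j$ does not contain $(T_j\setminus Y_j)\cup Z_j$, so it contains $Y_j$.
We obtain an implementation that never eliminates an item of $\cp(B)$ from $B$, and is therefore viable.

Conversely, given a viable implementation, regard each $u_j$ as an ultrafilter on $V\cup Z$ and let $\V$ consist of the vetoes $(x_j,T_j\cup Z_j,u_j)$.
Items of $Z$ are never eliminated, so by viability $e_\V$ is a total choice.
The two menus with index $j$ are contained in $T_i\cup Z_i$ only for $i=j$.
The first belongs to $u_j$ and the second does not, so $e_\V$ extends $c$.
Now apply Lemma~\ref{L:veto}(a), noting that $u_j$ is principal when $Y_j$ is finite.
\end{proof}

\subsection{Lifting of axiom $(\rho)$ for arbitrary choices}

The characterization of $(\rho)$-liftability in~\cite{CGMW} assumes that $U$ is finite. The same idea of propagating rejections works in general.
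Let $\mathcal P_c$ be the least family of pairs of sets that contains $(c(A),A)$ for all $A\in\Omega$ and is closed under the following operation:
\begin{equation}\label{E:merge}
\text{from }(C_i,T_i)_{i\in I},\text{ with } I\ne\emptyset\text{ and }\textstyle\bigcup_i C_i\subseteq\bigcap_i T_i,\quad\text{form }\big(\bigcap_i C_i,\bigcap_i T_i\big).
\end{equation}

\begin{theorem}\label{T:rho}
A choice $c\colon\Omega\rightrightarrows U$ has a $(\rho)$-lifting if and only if every $(C,T)\in\mathcal P_c$ satisfies
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $C\ne\emptyset$;
\item $c(A)\subseteq C$ for all $A\in\Omega$ with $C\subseteq A\subseteq T$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(Necessity)} Let $\cp$ be a $(\rho)$-lifting.
We show by induction that each $(C,T)\in\mathcal P_c$ has $C\neq\emptyset$, and $\cp(A)\subseteq C$ whenever $C\subseteq A\subseteq T$.
For the initial pairs this is $(\rho)$.
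If $(C,T)$ is formed by \eqref{E:merge}, then $\emptyset\neq C_i\subseteq T\subseteq T_i$ for all $i$, so $\emptyset\neq\cp(T)\subseteq C$.
For $C\subseteq A\subseteq T$, axiom $(\rho)$ then gives $\cp(A)\subseteq\cp(T)\subseteq C$.

\emph{(Sufficiency)} Say that $(C,T)\in\mathcal P_c$ \emph{applies} to $B$ if $C\subseteq B\subseteq T$.
If no pair applies to $B$, put $\cp(B)=B$.
Otherwise \eqref{E:merge} combines all the pairs that apply to $B$ into one such pair $(C,T)$, and we put $\cp(B)=C$.
By (a) and (b), $\cp$ is a total choice extending $c$.
Let $\cp(B)\subseteq A\subseteq B$. In the first case $A=B$. In the second case $(C,T)$ applies to $A$, so $\cp(A)\subseteq\cp(B)$.
\end{proof}

\subsection{Lifting of the combinations containing $(\alpha)$}

In the presence of $(\alpha)$, countably many further observations suffice to determine a lifting.

\begin{theorem}\label{T:alpha}
Let $(\alpha)\in\F\subseteq\{(\alpha),(\beta),(\gamma),(\rho)\}$.
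A countable choice $c\colon\Omega\rightrightarrows U$ has an $\F$-lifting if and only if there is a countable choice $c'\colon\mathcal A\rightrightarrows U$ such that
\[
\widehat c(B)=\bigcup\{B\cap c'(T): B\subseteq T\in\mathcal A\}
\]
is an $\F$-lifting of $c$. In particular, if $c$ has an $\F$-lifting, then it has a Borel one.
\end{theorem}

\begin{proof}
Only necessity needs proof. Let $\cp$ be an $\F$-lifting, and put $\cp(\emptyset)=\emptyset$.
For $T\subseteq U$ define
\[
U^T_0=U,\qquad U^T_{\xi+1}=U^T_\xi\setminus\big(\cp(U^T_\xi)\setminus T\big),
\]
with intersections at limit ordinals.
As $U$ is countable, this decreasing sequence takes countably many values. Its final value $T^*$ satisfies $\cp(T^*)\subseteq T\subseteq T^*$; in particular $\emptyset^*=\emptyset$.
Choose a countable family of menus $\mathcal A\supseteq\Omega$ that is closed under finite unions and contains every nonempty $U^T_\xi$ with $T\in\mathcal A\cup\{\emptyset\}$.
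Let $c'$ be the restriction of $\cp$ to $\mathcal A$.

By $(\alpha)$ we have $\widehat c(B)\subseteq\cp(B)$, with equality for $B\in\mathcal A$.
If $T\in\mathcal A\cup\{\emptyset\}$ and $B\not\subseteq T^*$, the first ordinal $\eta$ with $B\not\subseteq U^T_\eta$ is a successor $\xi+1$. Taking $S=U^T_\xi$, we get
\begin{equation}\label{E:peel}
B\subseteq S\in\mathcal A\quad\text{and}\quad \emptyset\neq (B\cap\cp(S))\setminus T\subseteq\widehat c(B)\setminus T .
\end{equation}
The case $T=\emptyset$ shows that $\widehat c$ is a total choice. It satisfies $(\alpha)$ by its definition.
If $\cp$ satisfies $(\gamma)$, so does $\widehat c$, because $\mathcal A$ is closed under finite unions.

Suppose that $\cp$ satisfies $(\beta)$, and take $S$ as in \eqref{E:peel} for $T=\emptyset$.
By $(\alpha)$ the set $\cp(B)$ meets $\cp(S)$, so $\cp(B)\subseteq B\cap\cp(S)\subseteq\widehat c(B)$. Thus $\widehat c=\cp$.

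Finally, suppose that $\cp$ satisfies $(\rho)$.
Let $\widehat c(B)\subseteq A\subseteq B$ and $x\in\widehat c(A)$, say $x\in\cp(T)$ with $A\subseteq T\in\mathcal A$.
Since $\widehat c(B)\subseteq T$, we have $B\subseteq T^*$ by \eqref{E:peel}.
By $(\rho)$, $x\in\cp(T)\subseteq\cp(T^*)$. As $T^*\in\mathcal A$, it follows that $x\in\widehat c(B)$.
\end{proof}

\section{The lifting problem and the continuum hypothesis}\label{S:CH}

We now construct a partial choice $c_0$ whose liftability is equivalent to \CH.

\subsection{The partial choice}

For $m\in\omega$, let the \emph{block} $D_m$ be the set of triples $(m,l,g)$ in which $l\geq1$ and $g$ assigns to each string in $2^l$ a subset of $2^l$ with at most $m$ elements.
We call $l$ the \emph{level} of the item.
Each block is infinite and has finitely many items at each level.
Put $D=\bigcup_mD_m$, $D_{<k}=\bigcup_{m<k}D_m$ and $D_{\geq k}=D\setminus D_{<k}$.

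The item $(m,l,g)$ \emph{covers} a pair $(x,y)$ of reals, or of strings of a common length at least $l$, if
\[
y\rs l\in g(x\rs l)\quad\text{or}\quad x\rs l\in g(y\rs l).
\]
For $p\in\R^2$, let $X(p)$ be the set of items of $D$ that do not cover $p$. It contains $D_0$, so it is a menu.
For a pair $\sigma$ of strings of common length $|\sigma|=k$, let $T_\sigma$ be $D$ minus the items of level at most $k$ that cover $\sigma$.
Then $T_\sigma$ contains all but finitely many items of each block, and the sets $T_{p\rs k}$ decrease to $X(p)$.

\begin{definition}\label{D:c0}
The ground set of $c_0$ consists of $D$ and one new item $z_\sigma$, called a \emph{guard}, for each $\sigma$ with $|\sigma|\geq1$.
For each such $\sigma$, with $k=|\sigma|$, and each finite $F\subseteq T_\sigma\cap D_k$, we put
\begin{align}
c_0\big(T_\sigma\cup\{z_\sigma\}\big)&=T_\sigma\cap D_{\geq k},\label{E:top}\\
c_0\big((T_\sigma\setminus D_k)\cup F\cup\{z_\sigma\}\big)&=(T_\sigma\cap D_{<k})\cup\{z_\sigma\}.\label{E:low}
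\end{align}
\end{definition}

The choice $c_0$ is plainly computable.
It satisfies $(\beta)$, $(\gamma)$ and $(\rho)$ on its own domain: only menus with the same guard interact, and their choice sets are either equal or disjoint, with the set chosen in \eqref{E:top} contained in no menu of \eqref{E:low}.

\begin{lemma}\label{L:cover}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $V,W\subseteq\R$ have $2k+1$ elements each, then $\bigcup_{p\in V\times W}X(p)$ contains all but finitely many items of $D_k$.
\item If \CH\ holds, there are proper ideals $\mathcal I_m$ on $D_m$, containing the finite sets, such that for every $p\in\R^2$ we have $X(p)\cap D_m\in\mathcal I_m$ for all but finitely many $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For all large $l$, restriction to $l$ digits is injective on $V$ and on $W$.
An item $(k,l,g)$ of such a level covers at most $k|V|+k|W|=2k(2k+1)$ of the $(2k+1)^2$ pairs in $V\times W$. So it lies in some $X(p)$.

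(b) Well-order $\R$ in type $\omega_1$. For each $x$, list the reals that precede or equal $x$ as $f_0(x),f_1(x),\dots$, and put
\[
G_m(x)=\{f_i(x):i<m\},\qquad P_m=\{(x,y): y\in G_m(x)\text{ or }x\in G_m(y)\}.
\]
The sets $P_m$ increase and their union is $\R^2$.
Let $\mathcal I_m$ be generated by the finite sets and the sets $X(p)\cap D_m$ with $p\in P_m$.

It remains to see that $\mathcal I_m$ is proper.
Take finitely many pairs in $P_m$, and let $S$ be the set of their coordinates.
For every $l\geq1$ such that restriction to $l$ digits is injective on $S$, define $g(x\rs l)=\{y\rs l:y\in G_m(x)\}$ for $x\in S$, and let $g$ be empty elsewhere.
The item $(m,l,g)$ covers all the given pairs. So infinitely many items of $D_m$ lie outside all the corresponding sets $X(p)$.
\end{proof}

\subsection{The equivalence}

\begin{theorem}\label{T:CH}
The following statements are equivalent:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
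\item $c_0$ has a $\{(\beta),(\gamma),(\rho)\}$-lifting;
\item $c_0$ has a $(\gamma)$-lifting;
\item the continuum hypothesis holds.
\end{enumerate}
In particular, if \ZFC\ is consistent, then it neither proves nor refutes that $c_0$ has a $(\gamma)$-lifting.
\end{theorem}

\begin{proof}
The implication (i)$\,\Longrightarrow\,$(ii) is trivial.

\medskip
(ii)$\,\Longrightarrow\,$(iii).
Let $\cp$ be a $(\gamma)$-lifting, and suppose that $|\R|>\aleph_1$.
For $p\in\R^2$ pick $d\in\cp(X(p))$, let $k$ be such that $d\in D_{k-1}$, and give $p$ the color $(d,p\rs k)$.
There are countably many colors.

Fix $P\subseteq\R$ of cardinality $\aleph_1$.
For each $y\in\R$, some color $(d,\sigma)$ is taken by $(x,y)$ for infinitely many $x\in P$. Select such a color, and a set $V_y$ of $2|\sigma|+1$ such $x$.
There are only $\aleph_1$ possibilities for the selected color and $V_y$, so infinitely many $y$ agree on both.
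We thus find a color $(d,\sigma)$, with $k=|\sigma|$, and sets $V,W$ of $2k+1$ reals each, such that all pairs in $V\times W$ have that color.

Let $Y=\bigcup_{p\in V\times W}X(p)$. Then $Y\subseteq T_\sigma$, and $d\in\cp(Y)$ by $(\gamma)$.
By Lemma~\ref{L:cover}(a), the set $F=(T_\sigma\cap D_k)\setminus Y$ is finite.
Since $d\in T_\sigma\cap D_{<k}$, it is also selected from the menu in \eqref{E:low}.
The union of that menu with $Y$ is $T_\sigma\cup\{z_\sigma\}$.
By $(\gamma)$, $d$ is selected from this union, contrary to \eqref{E:top}.

\medskip
(iii)$\,\Longrightarrow\,$(i).
Take the ideals of Lemma~\ref{L:cover}(b), and call a menu $A$ \emph{$m$-large} if $A\cap D_m\notin\mathcal I_m$.
A union of two menus is $m$-large if and only if one of them is.
We first define $\cp$ on the menus $A\subseteq D$. Put
\[
h(A)=\sup\{|\sigma|:A\subseteq T_\sigma\},\qquad
w(A)=\begin{cases}\sup\{m:A\text{ is $m$-large}\}&\text{if $A$ is $m$-large for some $m$,}\\ \min\{m:A\cap D_m\ne\emptyset\}&\text{otherwise.}\end{cases}
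\]
Both take values in $\omega\cup\{\infty\}$, but they are never both infinite.
Indeed, if $h(A)=\infty$, K\H{o}nig's lemma gives $p$ with $A\subseteq T_{p\rs k}$ for all $k$. Then $A\subseteq X(p)$, so $A$ is $m$-large for only finitely many $m$.
The definitions also give
\begin{equation}\label{E:hw}
A\subseteq B\ \Longrightarrow\ h(B)\leq h(A),\qquad\qquad w(A\cup A')\in\{w(A),w(A')\}.
\end{equation}

For $m,k\in\omega\cup\{\infty\}$, not both infinite, let $D[m,k]$ be $D_m$ if $m<k$, and $D_{\geq k}$ otherwise.
For fixed $k$ these sets partition $D$, and $D[m,k']\subseteq D[m,k]$ when $k\leq k'$.
Define
\[
\cp(A)=A\cap D[w(A),h(A)].
\]
This set is nonempty: $A$ meets $D_{w(A)}$ if $w(A)$ is finite, and meets infinitely many blocks otherwise.

\begin{claim}\label{Cl:1}
On the menus contained in $D$, the map $\cp$ satisfies $(\beta)$, $(\gamma)$ and $(\rho)$.
\end{claim}

Let $A\subseteq B\subseteq D$. By \eqref{E:hw}, $\cp(A)\subseteq D[w(A),h(B)]$.
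If $\cp(A)$ meets $\cp(B)$, then $D[w(A),h(B)]=D[w(B),h(B)]$, so $\cp(A)\subseteq\cp(B)$. This proves $(\beta)$.
The same inclusion shows that
\begin{equation}\label{E:same}
A\subseteq B\ \wedge\ w(A)=w(B)\ \Longrightarrow\ \cp(A)\subseteq\cp(B).
\end{equation}
Axiom $(\gamma)$ follows from \eqref{E:same} and the second part of \eqref{E:hw}.

For $(\rho)$, let $\cp(B)\subseteq A\subseteq B$.
If $w(B)=\infty$, then $A$ and $B$ agree on all but finitely many blocks, so $w(A)=\infty$.
If $w(B)$ is finite, they agree on $D_{w(B)}$, and in either case of the definition of $w$ we get $w(A)=w(B)$.
Now \eqref{E:same} applies, and Claim~\ref{Cl:1} is proved.

\smallskip
Next we define $\cp$ on the menus that contain a guard.
Call $A$ \emph{$\sigma$-guarded} if $z_\sigma\in A\subseteq T_\sigma\cup\{z_\sigma\}$. For such a menu, with $k=|\sigma|$, put
\[
\cp(A)=\begin{cases}A\cap D_{\geq k}&\text{if $A$ is $k$-large,}\\ A\setminus D_{\geq k}&\text{otherwise.}\end{cases}
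\]
For all remaining menus put $\cp(A)=A$.
Then $\cp$ is a total choice.
It extends $c_0$, because the menu in \eqref{E:top} is $k$-large and those in \eqref{E:low} are not.

\begin{claim}\label{Cl:2}
Let $A\subseteq T_\sigma\cup\{z_\sigma\}$ be a menu, and let $k=|\sigma|\geq1$. Then $\cp(A)$ is either contained in $D_{\geq k}$ or disjoint from it, and the former holds if $A$ is $k$-large.
\end{claim}

If $z_\sigma\in A$, this is the definition.
Otherwise $h(A)\geq k$, so $\cp(A)\subseteq D[w(A),k]$; and $w(A)\geq k$ if $A$ is $k$-large. This proves Claim~\ref{Cl:2}.

\smallskip
Each of the three axioms concerns a menu $B$ and some of its submenus, where for $(\gamma)$ we take $B$ to be the union.
Each holds trivially if $\cp(B)=B$, and by Claim~\ref{Cl:1} if $B\subseteq D$.
So let $B$ be $\sigma$-guarded, with $k=|\sigma|$.

Axiom $(\beta)$ follows at once from Claim~\ref{Cl:2}.

For $(\rho)$, let $\cp(B)\subseteq A\subseteq B$.
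If $B$ is $k$-large, so is $A$, and Claim~\ref{Cl:2} gives $\cp(A)\subseteq B\cap D_{\geq k}=\cp(B)$.
Otherwise $z_\sigma\in\cp(B)\subseteq A$. Then $A$ is $\sigma$-guarded and not $k$-large, so $\cp(A)=A\setminus D_{\geq k}\subseteq\cp(B)$.

For $(\gamma)$, let $B=A\cup A'$ with $z_\sigma\in A$, and let $x\in\cp(A)\cap\cp(A')$.
If $x\in D_{\geq k}$, then $A$ is $k$-large, hence so is $B$, and $x\in\cp(B)$.
If $x\notin D_{\geq k}$, then by Claim~\ref{Cl:2} neither $A$ nor $A'$ is $k$-large. Hence $B$ is not $k$-large, and again $x\in\cp(B)$.
\end{proof}

\subsection{Absolute and non-absolute combinations}

\begin{theorem}\label{T:class}
Let $\F\subseteq\{(\alpha),(\beta),(\gamma),(\rho)\}$ be different from $\{(\beta),(\rho)\}$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $(\gamma)\in\F$ and $(\alpha)\notin\F$, then $c_0$ has an $\F$-lifting if and only if \CH\ holds.
\item Otherwise, $\F$-liftability of countable choices is a $\Sigma^1_2$ or $\Pi^1_2$ property of their codes, and is therefore absolute.
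\end{enumerate}
The conclusion of (b) also holds for $\F=\{(\gamma_\infty)\}$.
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{T:CH}.

If $(\alpha)\in\F$, Theorem~\ref{T:alpha} asks for a real, coding $c'$, such that an arithmetical condition holds for all pairs of menus. This is $\Sigma^1_2$.
The same is true of the condition for $(\gamma_\infty)$ in Theorem~\ref{T:gamma}, since countably many principal vetoes are coded by a real.

The case $\F=\emptyset$ is trivial.
A choice has a $(\beta)$-lifting if and only if it satisfies $(\beta)$ on its domain \cite[Theorem~2]{CGMW}, which is an arithmetical condition.

Finally, let $\F=\{(\rho)\}$.
As $U$ is countable, any family in \eqref{E:merge} has a countable subfamily with the same two intersections.
So every pair in $\mathcal P_c$ has a derivation that is a countable well-founded tree labeled by pairs of subsets of $U$.
The existence of such a derivation of a pair violating Theorem~\ref{T:rho} is $\Sigma^1_2$. Hence liftability is $\Pi^1_2$.
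\end{proof}

\section{The decision problem for $(\gamma)$-liftings}\label{S:dec}

The continuum hypothesis is only one of the statements that can be encoded.
In this section we determine the exact complexity of $(\gamma)$-liftability.

\subsection{A normal form}

Fix a $\Sigma^2_1$ formula $\Phi(a)$. All constructions below are effective in $\Phi$ and in the real $a$, and all equivalences are proved in \ZFC.

\begin{lemma}\label{L:nf}
There are a number $k$ and trees $S_n$ ($n\in\omega$) on the alphabet $(2\times2)^k$, uniformly computable from $a$, such that $\Phi(a)$ is equivalent to the following statement: there is $f\colon\R\to\R$ such that no branch $(r_j,s_j)_{j\leq k}$ of any $S_n$ satisfies $f(r_j)=s_j$ for all $j$.
\end{lemma}

\begin{proof}
Write $\Phi(a)$ as $\exists H\,\varphi$, with $\varphi$ in prenex form. Its matrix $\theta$ is a Boolean combination of equations between number terms, statements about single digits of reals, and atoms $H(r)$.
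Replace the existential variables by Skolem functions of the preceding universal variables.
Represent a numerical Skolem value by a real whose first $1$ is in that position.
Represent $H$ by a function whose value at $r$ has first digit $1$ exactly when $r\in H$.
Using a computable coding of tagged tuples by reals, merge these finitely many functions into one function $f\colon\R\to\R$.

Then $\Phi(a)$ says that, for some $f$ and for all values $\vec n,\vec r$ of the universal variables, the reals representing numbers are nonzero and $\theta$ holds.
For fixed $\vec n$ this is an effectively open condition, relative to $a$, on $\vec r$ and finitely many values of $f$.
The arguments of these values are computable from $\vec n$, $\vec r$, $a$ and the other values.
Add the code of $\vec r$ as one more argument, whose value is ignored, and let $k$ be the total number of arguments.

The tuples $(r_j,s_j)_{j\leq k}$ in which the arguments are correctly formed and the open condition fails make up an effectively closed set, uniformly in the number $n$ coding $\vec n$.
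This set is the set of branches of the required tree $S_n$.
\end{proof}

A \emph{test} is a pair $\tau=(n,(r_j,s_j)_{j\leq k})$, with $n\in\omega$ and arbitrary reals $r_j,s_j$.
Its restriction $\tau\rs l$ consists of $n$ and the strings $r_j\rs l$, $s_j\rs l$.
Let $E$ be the set of pairs $(l,g)$ with $l\geq1$ and $g\colon2^l\to2^l$.
For $m\in\omega$, let $Y_m(\tau)$ be the set of $(l,g)\in E$ such that
\[
l\geq\max(m,n),\qquad (r_j\rs l,s_j\rs l)_{j\leq k}\in S_n,\qquad g(r_j\rs l)\rs m=s_j\rs m\ \text{ for all }j.
\]
Whether $(l,g)\in Y_m(\tau)$ depends on $\tau$ only through $\tau\rs l$.

\begin{lemma}\label{L:ultra}
$\Phi(a)$ holds if and only if there is a nonprincipal ultrafilter $u$ on $E$ such that, for every test $\tau$, we have $Y_m(\tau)\notin u$ for infinitely many $m$.
\end{lemma}

\begin{proof}
\emph{(Necessity)} Let $f$ be as in Lemma~\ref{L:nf}, and put $E_r=\{(l,g):g(r\rs l)=f(r)\rs l\}$.
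Any finitely many of these sets have infinite intersection, so some nonprincipal ultrafilter $u$ contains them all.
Consider a test $\tau$. If its tuple is not a branch of $S_n$, then every $Y_m(\tau)$ is finite.
Otherwise $f(r_j)\ne s_j$ for some $j$, and $Y_m(\tau)$ is disjoint from $E_{r_j}$ for all large $m$.

\emph{(Sufficiency)} Given $u$, let the $i$-th digit of $f(r)$ be the $i$-th digit of $g(r\rs l)$ for $u$-almost all $(l,g)$.
If a branch of $S_n$ satisfied $f(r_j)=s_j$ for all $j$, the corresponding test would have $Y_m(\tau)\in u$ for every $m$.
So $f$ is as in Lemma~\ref{L:nf}.
\end{proof}

\subsection{Countable choices}

\begin{theorem}\label{T:univ}
For every $\Sigma^2_1$ formula $\Phi$ and real $a$ there is a countable choice $c_{\Phi,a}$, computable uniformly from $\Phi$ and $a$, that has a $(\gamma)$-lifting if and only if $\Phi(a)$ holds.
In particular, every $\Sigma^2_1$ sentence is equivalent to the $(\gamma)$-liftability of a computable choice.
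\end{theorem}

\begin{proof}
Let $G_m=\{x_m\}\cup(\{m\}\times E)$, where the $x_m$ are new items, and let $V=\bigcup_mG_m$.
For $B\subseteq V$ write $B_m=\{\eta\in E:(m,\eta)\in B\}$.
For a test $\tau$ with first component $n$, put
\[
T_{\tau\rs m}=V\setminus\big\{(i,(l,g)) : (l\leq m\text{ or }l<n)\text{ and }(l,g)\notin Y_i(\tau)\big\}.
\]
This set depends only on $\tau\rs m$, and it decreases as $m$ grows.
A set $B$ is contained in all the $T_{\tau\rs m}$ if and only if $B_i\subseteq Y_i(\tau)$ for all $i$.

Consider the scheme with the following rules, for $m\in\omega$ and $\eta\in E$:
\begin{enumerate}[label=(R\arabic*),itemsep=1pt]
\item $\big(x_m,\ V,\ \{m\}\times E\big)$;
\item $\big((m,\eta),\ G_m\cup G_{m+1},\ \{x_{m+1}\}\big)$;
\item $\big((m+1,\eta),\ (G_m\cup G_{m+1})\setminus\{(m,\eta)\},\ \{x_m\}\big)$;
\item $\big((0,\eta),\ \{x_0,(0,\eta)\},\ \{x_0\}\big)$;
\item $\big((m,\eta),\ T_{\tau\rs m},\ \{x_{m+1}\}\big)$, for each restriction $\tau\rs m$ with $(m,\eta)\in T_{\tau\rs m}$.
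\end{enumerate}
The scheme is countable and computable from $a$.
Let $c_{\Phi,a}$ be the choice of Lemma~\ref{L:scheme}, with distinct singletons as the sets $Z_j$.
An implementation amounts to a sequence of ultrafilters $u_m$ on $E$, one for each rule (R1), and it eliminates $x_m$ from $B$ exactly when $x_m\in B$ and $B_m\in u_m$.
It suffices to show that a viable implementation exists if and only if there is an ultrafilter as in Lemma~\ref{L:ultra}.

\medskip
\emph{(Necessity)} Let $(u_m)$ be viable.
If $u_0$ were principal at $\eta$, rules (R1) and (R4) would block $\{x_0,(0,\eta)\}$.
If $Y\in u_m\setminus u_{m+1}$, rules (R1)--(R3) would block
\[
\{x_m,x_{m+1}\}\cup(\{m\}\times Y)\cup(\{m+1\}\times(E\setminus Y)).
\]
So all the $u_m$ are equal to one nonprincipal ultrafilter $u$.
If $Y_m(\tau)\in u$ for all $m\geq m_0$, rules (R1) and (R5) would block
\[
\bigcup_{m\geq m_0}\big(\{x_m\}\cup(\{m\}\times Y_m(\tau))\big).
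\]
Hence $u$ is as in Lemma~\ref{L:ultra}.

\medskip
\emph{(Sufficiency)} Given $u$, put $u_m=u$ for all $m$, and suppose that a menu $B$ is blocked.
Whenever $x_m\in B$ we have $B_m\in u$.
Any other item is eliminated only in the presence of some $x_m$.
So $B$ contains some $x_{m_0}$. In particular $B$ is infinite, and (R4) plays no role.

Suppose first that there is a largest $m$ such that $B$ meets $G_m$.
Then $B_m\neq\emptyset$. Since $x_{m+1}\notin B$, the items $(m,\eta)$ of $B$ are all eliminated by (R3).
Thus $m\geq1$, $x_{m-1}\in B$, and $B_{m-1}\cap B_m=\emptyset$.
It follows that $B_{m-1}\in u$.
The items $(m-1,\eta)$ of $B$ cannot be eliminated by (R3), because $B$ meets $G_m$. So they are eliminated by (R2) or (R5), and $x_m\in B$.
But then the disjoint sets $B_{m-1}$ and $B_m$ both belong to $u$, which is impossible.

Suppose now that $B$ meets infinitely many $G_m$. Then only (R1) and (R5) apply.
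By induction, for every $m\geq m_0$ we have $x_m\in B$, $B_m\in u$, and $B\subseteq T_{\tau_m\rs m}$ for some test $\tau_m$.
Fix $(l,g)\in B_{m_0}$. The first component of each $\tau_m$ is at most $l$, since otherwise $(m_0,(l,g))\notin T_{\tau_m\rs m}$.
So K\H{o}nig's lemma gives a single test $\tau$ with $B\subseteq T_{\tau\rs m}$ for all $m$.
Then $Y_m(\tau)\supseteq B_m$ belongs to $u$ for all $m\geq m_0$, contrary to the choice of $u$.
\end{proof}

By a \emph{second-order axiom} we mean a sentence about a choice, built from equality, membership and the atoms $A\in\Omega$ and $x\in c(A)$, whose quantifiers range over items, subsets of $U$, and relations on $U$.
This includes the monadic second-order sentences admitted as axioms in~\cite{CGMW}.
For a countable choice, the truth of such an axiom is expressed by a formula of second-order arithmetic about the code.

\begin{corollary}\label{C:red}
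For every finite set $\F$ of second-order axioms there is a computable transformation $c\mapsto c'$ of codes of countable choices such that $c$ has an $\F$-lifting if and only if $c'$ has a $(\gamma)$-lifting.
Moreover, $(\gamma)$-liftability of countable choices is $\Sigma^2_1$-complete.
\end{corollary}

\begin{proof}
A total choice on a countable set is coded by a set of reals. So $\F$-liftability, and in particular $(\gamma)$-liftability, is a $\Sigma^2_1$ property of codes. Now apply Theorem~\ref{T:univ}.
\end{proof}

\begin{corollary}\label{C:noax}
There is no set of second-order axioms, finite or infinite, that is satisfied by a countable choice exactly when the choice has a $(\gamma)$-lifting.
\end{corollary}

\begin{proof}
Regard each real $a$ as a set of formulae of second-order arithmetic with one free real variable.
Let $\Phi(a)$ say that $a$ fails to satisfy some formula in this set.
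This is $\Sigma^2_1$, because the satisfaction relation of second-order arithmetic is coded by the unique set of reals obeying Tarski's clauses.

Suppose that a set $\mathcal T$ of axioms characterizes liftability.
For $\theta\in\mathcal T$, let the formula $\psi_\theta(b)$ express that $c_{\Phi,b}$ satisfies $\theta$, and let $a$ code $\{\psi_\theta:\theta\in\mathcal T\}$.
By Theorem~\ref{T:univ}, $\Phi(a)$ holds if and only if $a$ satisfies every $\psi_\theta$. The latter is the negation of $\Phi(a)$, a contradiction.
\end{proof}

\subsection{Borel choices and axiom $(\gamma_\infty)$}

By Theorem~\ref{T:class}, $(\gamma_\infty)$-liftability is absolute for countable choices.
This fails once Borel families of menus are allowed.

\begin{theorem}\label{T:borel}
For every $\Sigma^2_1$ sentence $\Phi$, for instance \CH, there is a Borel choice $c$ on a countable ground set, defined explicitly from $\Phi$, for which the following are equivalent: $\Phi$ holds; $c$ has a $(\gamma)$-lifting; $c$ has a $(\gamma_\infty)$-lifting.
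\end{theorem}

\begin{proof}
Let $P$ be the space of sequences $p=(v_m,b_m)_{m\in\omega}$ with $v_m\in\R$ and $b_m\in\{0,1\}$.
To each branch $(r_j,s_j)_{j\leq k}$ of a tree $S_n$ of Lemma~\ref{L:nf}, associate the sequence that lists the pairs $(\langle r_j,i\rangle,s_j(i))$, for $j\leq k$ and $i\in\omega$, each infinitely often and in a fixed order. Here $\langle r,i\rangle$ is a real coding $r$ and $i$.
These sequences form a $\sigma$-compact set $\mathcal C\subseteq P$.
Reading $z(\langle r,i\rangle)$ as $f(r)(i)$, we see that $\Phi$ holds if and only if there is $z\colon\R\to\{0,1\}$ such that every $p\in\mathcal C$ has $z(v_m)\neq b_m$ for infinitely many $m$.

Let $\mathcal C'$ be the Borel set obtained by adding to $\mathcal C$ all $p$ such that $v_m=v_{m+1}$ and $b_m\ne b_{m+1}$ for infinitely many $m$.

\begin{claim}\label{Cl:3}
$\Phi$ holds if and only if there are maps $z_m\colon\R\to\{0,1\}$ such that every $p\in\mathcal C'$ has $z_m(v_m)\neq b_m$ for infinitely many $m$.
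\end{claim}

Given $z$, take $z_m=z$ for all $m$.
Conversely, let $(z_m)$ be given, and suppose that $z_m\ne z_{m+1}$ for infinitely many $m$.
Select infinitely many disjoint pairs $\{m,m+1\}$ of this kind, and for each let $v_m=v_{m+1}$ be a real at which the two maps differ.
Choose the other $v_m$ arbitrarily, and put $b_m=z_m(v_m)$ for all $m$.
This sequence is in $\mathcal C'$ and violates the assumption.
So the $z_m$ are eventually equal to one map $z$, which witnesses $\Phi$. This proves Claim~\ref{Cl:3}.

\smallskip
Identify $P$ with $\R$ by interleaving digits, so that $p\rs m$ is a binary string.
Let $N=\{x_m,y_m^0,y_m^1:m\in\omega\}$ be a set of new items, and let $V=N\cup2^{<\omega}$. Put
\[
T_p=N\cup\{p\rs m:m\in\omega\},\qquad T_{m,v}=\bigcup\{T_p: p\in P\text{ has }v_m=v\}.
\]
If a menu contains infinitely many initial segments of $p$, it is contained in $T_q$ only for $q=p$, and in $T_{m,v}$ only for $v=v_m$.
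Take the scheme with the rules
\[
\big(x_m,\,T_{m,v},\,\{y_m^0,y_m^1\}\big),\qquad \big(y_m^{b_m},\,T_p,\,\{p\rs m\}\big),\qquad \big(p\rs m,\,T_p,\,\{x_{m+1}\}\big),
\]
for $m\in\omega$, $v\in\R$ and $p=(v_m,b_m)_m\in\mathcal C'$.
An implementation amounts to a sequence of maps $z_m$, where the first rule receives the ultrafilter principal at $y_m^{z_m(v)}$.

If some $p\in\mathcal C'$ has $z_m(v_m)=b_m$ for all $m\geq m_0$, then $\{x_m,y_m^{b_m},p\rs m:m\geq m_0\}$ is blocked.
Conversely, let $B$ be blocked.
Passing repeatedly from an item to one that eliminates it, we find in $B$, for all large $m$, the item $x_m$ and a string of length $m$.
These strings are eliminated, so $B\subseteq T_p$ for some $p\in\mathcal C'$, and they are initial segments of $p$.
Hence, for large $m$, the item $x_m$ is eliminated by $y_m^{z_m(v_m)}\in B$.
That item is itself eliminated, which requires $z_m(v_m)=b_m$.
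By Claim~\ref{Cl:3}, the scheme has a viable implementation if and only if $\Phi$ holds.

Finally, index the rules in a Borel way by a Borel set $J\subseteq\R$, and apply Lemma~\ref{L:scheme} with $Z_j=\{(i,j(i)):i\in\omega\}$ and $Z=\omega\times2$.
All the $Y_j$ are finite.
The two menus with index $j$ are injective Borel functions of $j$, so the resulting choice is Borel by the Lusin--Souslin theorem \cite[15.1, 15.2]{Kec95}.
\end{proof}

\subsection{Finite choices}

For finite ground sets $(\gamma)$ and $(\gamma_\infty)$ coincide, and the same method locates the problem in the polynomial hierarchy.

\begin{theorem}\label{T:finite}
Deciding whether a choice on a finite ground set, given by the list of its menus and choice sets, has a $(\gamma)$-lifting is $\Sigma^p_2$-complete.
\end{theorem}

\begin{proof}
For membership, guess the principal vetoes of Theorem~\ref{T:gamma} and check its conditions for all menus.

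For hardness we use the $\Sigma^p_2$-complete problem of deciding $\exists\vec a\,\forall\vec b\,\neg\psi$, with $\psi$ in conjunctive normal form~\cite{Sto76}.
We may assume that $\psi$ has at least one clause and no empty clause.
Arrange the variables and clauses in a cycle.
Let $V$ consist of all literals and of one item $v_i$ for each position $i$ of the cycle. The rules are:
\begin{itemize}[itemsep=0pt]
\item $(v_i,V,\{a,\neg a\})$, if position $i$ holds an existential variable $a$;
\item $(v_i,V,\{b\})$ and $(v_i,V,\{\neg b\})$, if it holds a universal variable $b$;
\item $(\ell,V,\{v_{i+1}\})$, for both literals $\ell$ of the variable at position $i$;
\item $(v_i,V\setminus\{\neg\ell\},\{v_{i+1}\})$, for each literal $\ell$ of the clause at position $i$.
\end{itemize}
An implementation is an assignment to $\vec a$.
If it extends to an assignment satisfying $\psi$, the menu formed by the $v_i$ and the true literals is blocked.

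Conversely, a blocked menu $B$ contains every $v_i$, as one sees by following eliminations around the cycle.
So it contains the assigned literal of each existential variable, and a literal of each universal variable.
Extend the assignment so that all true literals lie in $B$.
Each clause has a literal $\ell$ with $\neg\ell\notin B$, and this literal is true. So $\psi$ is satisfied.

Thus a viable implementation exists if and only if $\exists\vec a\,\forall\vec b\,\neg\psi$. Lemma~\ref{L:scheme} completes the reduction.
\end{proof}

\section{Conclusions}\label{S:concl}

Whether a computable list of observations is compatible with Sen's axiom $(\gamma)$ can depend on the size of the continuum.
On countable data the lifting problem for this single axiom is as hard as the lifting problem for any finite set of second-order axioms, and it has no second-order axiomatization.
Adding $(\beta)$ and $(\rho)$ does not remove the dependence on set theory, whereas adding $(\alpha)$ does.

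Two questions remain.
The first is whether $\{(\beta),(\rho)\}$-liftability of countable choices is absolute. This is the only combination missing from Theorem~\ref{T:class}, and our derivation of \CH\ from a lifting uses $(\gamma)$ in an essential way.
The second concerns the combinations of $(\gamma)$ with $(\beta)$, $(\rho)$, or both. We have shown that they express \CH, but we have proved $\Sigma^2_1$-completeness on countable data only for $(\gamma)$ alone.

\end{document}
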